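\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{dfn}{Definition}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{A Rank Converse and the Mismatch Capacity of Permutation-Symmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A converse bound is proved for one use of a finite channel whose decoder must maximize a given metric. The bound is a smooth $0$-divergence from an auxiliary channel built from a family of vectors, and it contains both the hypothesis-testing converse and Haemers' rank bound. It gives a single-letter upper bound on the mismatch capacity of every discrete memoryless channel. Together with a layered random-coding bound, it determines the mismatch capacity of the channels whose rows are all the rearrangements of one probability vector, for every metric that has the same symmetry and is positive on the possible transitions. The capacity is the smallest relative entropy from that vector, listed in order of increasing metric, to a nonincreasing distribution. The zero-undetected-error capacity and the strong converse exponent of these channels are also found.
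\end{abstract}

\section{Introduction}

We study coding for a channel whose decoder is prescribed. The alphabets $\set X$ and $\set Y$ are finite, the channel law is $W(y|x)$, and a \emph{metric} $\Phi:\set X\times\set Y\to[0,\infty)$ is given. For an encoder $f:\{1,\ldots,m\}\to\set X$, the decoder outputs the smallest index $g(y)$ that maximizes $\Phi(f(i),y)$ over $i$.\footnote{Our converse bounds therefore also hold when ties count as errors and, by averaging over the orderings of the messages, when ties are broken uniformly at random.} We speak of an \emph{$(m,\epsilon)$-code} if a uniformly drawn message is decoded wrongly with probability at most $\epsilon$. Over $n$ uses of a discrete memoryless channel (DMC), both $W$ and $\Phi$ are multiplied across the uses. The best reliable rate is then called the mismatch capacity. Logarithms are natural unless bits are specified.

When the decoder may be chosen freely, Wang, Colbeck and Renner \cite{wcr} bounded the largest $m$ from both sides using the smooth $0$-divergence between $P_{XY}$ and $P_X\times P_Y$. Their achievability proof already works with a restricted decoder, in which a function on input-output pairs selects the candidate messages. Without smoothing, this function is the indicator of $W(y|x)>0$, and the rule becomes zero-undetected-error decoding. Their converse cannot detect what such a restriction costs. It rests on the fact that no decoder beats guessing when the output is independent of the input. A \emph{given} decoder, however, fails to beat guessing on many other channels. We identify a large class of these and use it in place of $P_X\times P_Y$.

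No single-letter formula for the mismatch capacity is known \cite{cn,survey}, even for binary inputs, where a claimed converse has been refuted (see \cite{scarlett26}). The classical lower bound, the LM rate, has been improved by multiple-access and superposition coding \cite{lapidoth,sb15,smg}. Single-letter upper bounds were found in \cite{kg,sbmulti,sbgenie}. The exact values that we know of concern binary-input binary-output channels \cite{cn}, problems equivalent to matched ones \cite{sbmulti}, and cases where a random-coding rate reaches the Shannon capacity \cite{cn,lapidoth}. For zero-undetected-error decoding, \cite{bls} determines the limit of vanishing noise.

In this paper we prove a converse for every finite channel and every metric, and we show that it is tight on the following family. The input is a ranking of the $q$ output letters. The letter of rank $t$ is received with probability $w_t$ and has metric $\varphi_t$, where $\varphi_1\le\cdots\le\varphi_q$. Ranks of equal metric are listed by nonincreasing probability, and $\varphi_t>0$ is required whenever $w_t>0$. Apart from this, $q$, $w$ and $\varphi$ are arbitrary. We find that the mismatch capacity equals
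\begin{equation}\label{eq:intro}
  \min_{v_1\ge v_2\ge\cdots\ge v_q} D(w\|v),
\end{equation}
where $v$ ranges over probability vectors. Thus only the order of the metric values matters. Already for $q=3$, the family contains channels whose mismatch capacity is strictly below the upper bound of \cite{sbgenie}, and channels on which it is strictly above the LM rate of every input distribution. We do not claim that our converse is tight outside this family, or that it always improves on \cite{sbgenie}.

Both proofs are short. The converse shows that certain vectors attached to the correctly decoded outputs are linearly independent. It joins the auxiliary-channel method of Polyanskiy, Poor and Verd\'u \cite{ppv} to the rank method of zero-error information theory \cite{haemers,calderbank,blokhuis}. The achievability proof uses superposition coding, as in \cite{sb15,smg}, with up to $q-1$ layers. The layers are found by running the pool-adjacent-violators algorithm \cite{ayer} in an order dictated by the metric.

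Section~\ref{sec:greedy} defines the auxiliary channels and studies the quantity \eqref{eq:intro}. Sections~\ref{sec:converse} and~\ref{sec:achiev} contain the one-shot converse and achievability theorems. Section~\ref{sec:asymp} applies them to memoryless channels, and Section~\ref{sec:compare} compares the results with earlier bounds.

\section{Greedy Channels and the Quantity $\Delta(\cdot)$}\label{sec:greedy}

We first recall the divergence used in \cite{wcr}.

\begin{dfn}[Smooth $0$-Divergence]
For distributions $P$ and $Q$ on a finite set $\Omega$ and $\delta\in[0,1)$,
\begin{equation*}
  D_0^\delta(P\|Q)=-\log\min_{\substack{\Gamma:\Omega\to[0,1]\\ \E_P[\Gamma]\ge1-\delta}}\E_Q[\Gamma].
\end{equation*}
\end{dfn}

Fix a field $\F$. Our applications use only $\F=\mathbb R$.

\begin{dfn}[Greedy Channel]\label{dfn:greedy}
Let $r\ge1$, and let $(y_k,\beta_k,a_k)_{k\in\set K}$ be a finite family with $y_k\in\set Y$, $\beta_k>0$ and $a_k\in\F^r$. The \emph{score} of $k$ under the input $x$ is $s_k(x)=\beta_k\Phi(x,y_k)$. Suppose that for every $x$ we are given a set $\set B_x\subseteq\set K$ such that $(a_k)_{k\in\set B_x}$ is a basis of $\F^r$ and, for all $l\in\set K$,
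\begin{equation}\label{eq:greedy}
  a_l\in\operatorname{span}\{a_k: k\in\set B_x,\ s_k(x)\le s_l(x)\}.
\end{equation}
Define the channel
\begin{equation}\label{eq:V}
  V(y|x)=\frac1r\,\bigl|\{k\in\set B_x: y_k=y\}\bigr|.
\end{equation}
A channel is \emph{greedy for $\Phi$} if it is a convex combination of finitely many channels of the form \eqref{eq:V}.
\end{dfn}

\emph{Remark:} If the $a_k$ span $\F^r$, a set $\set B_x$ is produced by the usual greedy algorithm. One scans the vectors by increasing score, breaking ties at will, and keeps each vector that is independent of those already kept.

\begin{lem}[Properties of Greedy Channels]\label{lem:prop}\
\begin{enumerate}
\item A channel whose output is independent of its input is greedy for every metric.
\item If $V$ is greedy for $\Phi$ and $V'$ is greedy for $\Phi'$, then $V(y|x)V'(y'|x')$ is greedy for $\Phi(x,y)\Phi'(x',y')$.
\item Let $\F=\mathbb R$ and $q=|\set Y|$. For each $x$, let $\sigma_x:\set Y\to\{1,\ldots,q\}$ be a bijection that lists the outputs by nondecreasing $\Phi(x,\cdot)$. If $v_1\ge\cdots\ge v_q$ is a probability vector, then $V(y|x)=v_{\sigma_x(y)}$ is greedy for $\Phi$.
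\end{enumerate}
\end{lem}

\begin{IEEEproof}
For 1), a family with one member and $r=1$ gives a channel with constant output. Take convex combinations.

For 2), it suffices to treat two channels of the form \eqref{eq:V}. Use the family $\bigl((y_k,y'_{k'}),\,\beta_k\beta'_{k'},\,a_k\otimes a'_{k'}\bigr)$ and the bases $\set B_x\times\set B'_{x'}$. Scores are nonnegative and multiply, so the tensor product of the two expansions given by \eqref{eq:greedy} is again an expansion of the required kind.

For 3), note that $v$ is a convex combination of the uniform distributions on $\{1,\ldots,r\}$, $1\le r\le q$. Fix $r$, choose distinct reals $z_y$, and set $\set K=\set Y$, $\beta_y=1$ and $a_y=(1,z_y,\ldots,z_y^{r-1})$. Any $r$ of these vectors form a basis. Let $\set B_x=\{y:\sigma_x(y)\le r\}$. Condition \eqref{eq:greedy} is trivial for $l\in\set B_x$. For $l\notin\set B_x$ it holds because no member of $\set B_x$ has a larger score than $l$.
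\end{IEEEproof}

Part 3) leads to the following quantity.

\begin{dfn}[Divergence from Monotonicity]
Let $\set D$ be the set of nonincreasing probability vectors on $\{1,\ldots,q\}$. For a probability vector $w$ on this set,
\begin{equation*}
  \Delta(w)=\min_{v\in\set D}D(w\|v).
\end{equation*}
\end{dfn}

The minimizer is Grenander's monotone estimator \cite{grenander}. We include the short verification.

\begin{lem}\label{lem:hat}
Let $\hat w$ be the vector of increments of the least concave majorant of $t\mapsto w_1+\cdots+w_t$, $0\le t\le q$. Then $\hat w\in\set D$ and
\begin{equation*}
  \Delta(w)=D(w\|\hat w)=H(\hat w)-H(w).
\end{equation*}
\end{lem}

\begin{IEEEproof}
The majorant is concave, equals $0$ at $0$, and attains its maximum $1$ at $q$. Hence $\hat w\in\set D$. It is linear between consecutive contact points, so $\hat w$ is obtained by averaging $w$ over intervals. This gives $D(w\|\hat w)=H(\hat w)-H(w)$.

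Let $v\in\set D$ be positive. The partial sums of $w-\hat w$ are nonpositive and $\log v_t$ is nonincreasing. Summation by parts therefore yields
\begin{equation*}
  \sum_t w_t\log v_t\le\sum_t\hat w_t\log v_t\le-H(\hat w),
\end{equation*}
that is, $D(w\|v)\ge H(\hat w)-H(w)$. A general $v\in\set D$ is handled by mixing it with a vanishing amount of the uniform vector.
\end{IEEEproof}

The next lemma will supply the layers of our code. It writes the logarithm of the metric in terms of successively coarser averages of $w$.

\begin{lem}[Pooling]\label{lem:pool}
Let $w\notin\set D$ be a positive probability vector. Let $d_1\le\cdots\le d_q$ be real numbers such that $w_t\ge w_{t+1}$ whenever $d_t=d_{t+1}$. There exist $1\le L\le q-1$, numbers $\lambda_1,\ldots,\lambda_L>0$, and partitions $\set P_0,\ldots,\set P_L$ of $\{1,\ldots,q\}$ into intervals with the following properties. Here $w^j$ denotes the vector obtained by averaging $w$ over each block of $\set P_j$.
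\begin{enumerate}
\item $\set P_j$ refines $\set P_{j-1}$, and $\set P_L$ consists of singletons.
\item $w^0\in\set D$, and $w^j\ne w^{j-1}$ for $1\le j\le L$.
\item The function $t\mapsto d_t-\sum_{j=1}^L\lambda_j\log w^j_t$ is constant on each block of $\set P_0$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\section{The Converse}\label{sec:converse}

The main step is to show that, over a greedy channel, no code does better than a guess.

\begin{lem}\label{lem:guess}
Let $V$ be greedy for $\Phi$. For every encoder $f$ with $m$ messages, the $\Phi$-decoder $g$ satisfies
\begin{equation}\label{eq:guess}
  \frac1m\sum_{i=1}^m\ \sum_{y:\,g(y)=i}V(y|f(i))\le\frac1m.
\end{equation}
\end{lem}

\begin{IEEEproof}
By linearity we may assume that $V$ has the form \eqref{eq:V}. Write $i_k=g(y_k)$, and let
\begin{equation*}
  \set I=\{k\in\set K: k\in\set B_{f(i_k)}\}.
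\end{equation*}
The left side of \eqref{eq:guess} equals $|\set I|/(mr)$. It is therefore enough to prove that the vectors $(a_k)_{k\in\set I}$ are linearly independent.

Suppose that
\begin{equation}\label{eq:dep}
  \sum_{l\in\set J}\alpha_l a_l=0,
\end{equation}
where $\emptyset\ne\set J\subseteq\set I$ and all $\alpha_l$ are nonzero. Put $s_l^*=s_l(f(i_l))$. By the decoding rule, this is the largest score of $l$ under any codeword. Among the members of $\set J$ with the largest $s^*_l$, choose one, $k$, for which $i_k$ is smallest. Let $x=f(i_k)$, so that $k\in\set B_x$. Let $c$ be the linear functional that returns the coefficient of $a_k$ in the basis $\set B_x$.

We claim that $c(a_l)=0$ for every $l\in\set J\setminus\{k\}$. If $i_l=i_k$, then $l$ is another member of $\set B_x$, and the claim is clear. If $i_l\ne i_k$, we use
\begin{equation*}
  s_l(x)\le s_l^*\le s_k^*=s_k(x).
\end{equation*}
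Equality in the first step would mean that messages $i_k$ and $i_l$ tie at the output $y_l$, which forces $i_l<i_k$. Equality in the second step as well would then contradict the choice of $k$. Hence $s_l(x)<s_k(x)$. By \eqref{eq:greedy}, the expansion of $a_l$ in the basis $\set B_x$ does not involve $a_k$, and the claim follows.

Applying $c$ to \eqref{eq:dep} now gives $\alpha_k=0$, a contradiction.
\end{IEEEproof}

\begin{thm}[Converse]\label{thm:converse}
For any finite channel $W$, any metric $\Phi$ and any $\epsilon\in[0,1)$, every $(m,\epsilon)$-code satisfies
\begin{equation}\label{eq:converse}
  \log m\le\sup_{P_X}\ \inf_{V}\ D_0^\epsilon(P_XW\,\|\,P_XV).
\end{equation}
The infimum is over the channels that are greedy for $\Phi$, and $P_XW$ and $P_XV$ denote joint distributions on $\set X\times\set Y$.
\end{thm}

\begin{IEEEproof}
Let $M$ be the uniform message and let $P_X$ be the law of $f(M)$. On the support of $P_X$, define
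\begin{equation*}
  \Gamma(x,y)=\Pr\bigl(M=g(y)\,\big|\,f(M)=x\bigr).
\end{equation*}
For any channel, the mean of $\Gamma$ is the probability of correct decoding over that channel. This mean is at least $1-\epsilon$ under $P_XW$. By Lemma~\ref{lem:guess} it is at most $1/m$ under $P_XV$.
\end{IEEEproof}

\emph{Remark:} Two known bounds are special cases. Taking $V(y|x)=P_Y(y)$ gives the converse of \cite{wcr}. For the second, let $W$ be noiseless, and let $\Phi(x,y)$ indicate that $x$ and $y$ are equal or adjacent in a graph. Take a matrix of rank $r$ that has a nonzero diagonal and vanishes wherever $\Phi$ does, and let $a_y$ be its columns, with $\beta_y=1$. Column $x$ lies outside the span of the columns $y$ with $\Phi(x,y)=0$, so we may choose $\set B_x\ni x$. Then $V(x|x)=1/r$, and \eqref{eq:converse} shows that an independent set has at most $r$ vertices. This is Haemers' bound \cite{haemers}.

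\section{Achievability}\label{sec:achiev}

\begin{thm}[Achievability]\label{thm:achiev}
Let $U_0,U_1,\ldots,U_L=X$ be finite-valued random variables, where $L\ge1$, $U_0$ is constant, and $U_{j-1}$ is a function of $U_j$. Let $\pi_j(y|u_j)$ be positive functions with
\begin{equation}\label{eq:mart}
  \E\bigl[\pi_j(y|U_j)\,\big|\,U_{j-1}\bigr]=\pi_{j-1}(y|U_{j-1})
\end{equation}
for all $y$ and $1\le j\le L$. Suppose that there are a positive function $b$ and numbers $\lambda_j>0$ such that, almost surely and for all $y$,
\begin{equation}\label{eq:factor}
  \Phi(X,y)=b(y)\prod_{j=1}^L\pi_j(y|U_j)^{\lambda_j}.
\end{equation}
Then, for any channel $W$ and any positive integers $m_1,\ldots,m_L$, there is an $(m_1\cdots m_L,\epsilon)$-code with
\begin{equation}\label{eq:achiev}
  \epsilon\le\!\sum_{1\le i\le j\le L}\!\!\E\!\left[\min\!\left\{1,\,m_i\cdots m_j\frac{\pi_{i-1}(Y|U_{i-1})}{\pi_j(Y|U_j)}\right\}\right]\!,
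\end{equation}
where $Y$ is the output of $W$ on the input $X$. This holds even if ties count as errors.
\end{thm}

The code is a superposition code. If the transmitted message wins in every layer according to that layer's own metric $\pi_j$, then by \eqref{eq:factor} it also wins according to $\Phi$.

\begin{IEEEproof}
Build a tree of depth $L$ in which each node at depth $j-1$ has $m_j$ children. Label the root by $U_0$. Given the label of a node at depth $j-1$, draw the labels of its children independently from $P_{U_j|U_{j-1}}$. The leaves are the messages, and their labels are the codewords.

Fix the transmitted leaf. The labels along its path, together with the channel output, are distributed as $(U_0,\ldots,U_L,Y)$. For $i\le j$, consider the nodes at depth $j$ whose paths first leave the true path at depth $i$. Let $\set E_{ij}$ be the event that one of them has a label $U'_j$ with
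\begin{equation}\label{eq:beat}
  \pi_j(Y|U'_j)\ge\pi_j(Y|U_j).
\end{equation}

There are at most $m_i\cdots m_j$ such nodes. Given the labels of the true path and $Y$, each of them has a label distributed as $P_{U_j|U_{i-1}}$. By \eqref{eq:mart}, the conditional mean of $\pi_j(Y|U'_j)$ is $\pi_{i-1}(Y|U_{i-1})$. Markov's inequality bounds the conditional probability of \eqref{eq:beat} by $\pi_{i-1}(Y|U_{i-1})/\pi_j(Y|U_j)$. The union bound then shows that $\Pr(\set E_{ij})$ is at most the $(i,j)$ term of \eqref{eq:achiev}.

Suppose that none of the events $\set E_{ij}$ occurs. For any other leaf, each factor in \eqref{eq:factor} is at most the corresponding factor of the true leaf, and the factor with $j=L$ is strictly smaller. The true leaf is thus the unique maximizer of the metric. Hence \eqref{eq:achiev} holds on average over the trees, and so it holds for one of them.
\end{IEEEproof}

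\emph{Remark:} If $\pi_j=P_{Y|U_j}$ for all $j$, then for every $\epsilon'\in[0,1)$ the $(i,j)$ term of \eqref{eq:achiev} is at most
\begin{equation*}
  \epsilon'+m_i\cdots m_j\,e^{-D_0^{\epsilon'}(P_{U_jY}\,\|\,P_{U_j}P_{Y|U_{i-1}})}.
\end{equation*}
This follows from $\min\{1,z\}\le1-\Gamma+\Gamma z$ for $\Gamma\in[0,1]$. For $L=1$ it has the form of the achievability bound in \cite{wcr}.

\section{Asymptotic Analysis}\label{sec:asymp}

We now turn to $n$ uses of a DMC with the product metric.

\begin{dfn}[Mismatch Capacity]
The \emph{mismatch capacity} $C_\Phi(W)$ is the supremum of the rates $R\ge0$ for which there are block-length-$n$ codes with at least $e^{nR}$ messages and error probability tending to zero. The \emph{zero-undetected-error capacity} $C_{0\textnormal{-u}}(W)$ is defined in the same way, with $\Phi$ the indicator of $W>0$ and with ties counted as errors.
\end{dfn}

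Because greedy channels are closed under products, the converse takes a single-letter form.

\begin{thm}[Upper Bound]\label{thm:upper}
Every DMC $W$ and every metric $\Phi$ satisfy
\begin{equation}\label{eq:upper}
  C_\Phi(W)\le\inf_{V}\max_x D\bigl(W(\cdot|x)\,\|\,V(\cdot|x)\bigr),
\end{equation}
where $V$ ranges over the channels that are greedy for $\Phi$. At rates above the right side, the probability of correct decoding tends to zero exponentially in $n$.
\end{thm}

\begin{IEEEproof}
Fix $V$ and let $R>\gamma>\max_xD(W(\cdot|x)\|V(\cdot|x))$. Consider a code with $m\ge e^{nR}$ messages. By Lemma~\ref{lem:prop} Part~2) and Lemma~\ref{lem:guess}, it succeeds over $V^{\times n}$ with probability at most $1/m$. Its success probability over $W^{\times n}$ is therefore at most
\begin{equation*}
  \frac{e^{n\gamma}}{m}+\Pr\left(\sum_{s=1}^n\log\frac{W(Y_s|X_s)}{V(Y_s|X_s)}>n\gamma\right).
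\end{equation*}
Given the codeword, the summands are independent and bounded, and their means are bounded away from $\gamma$ from below. Hoeffding's inequality completes the proof.
\end{IEEEproof}

\emph{Remark:} Restricting $V$ to the channels of Lemma~\ref{lem:prop} Part~3), for fixed $\sigma_x$, turns \eqref{eq:upper} into a convex program in $|\set Y|$ variables.

We next define the channels for which we show that \eqref{eq:upper} is tight.

\begin{dfn}[Permutation-Symmetric Channel]\label{dfn:perm}
Let $|\set Y|=q$, and let $\set X$ be the set of all bijections $x:\set Y\to\{1,\ldots,q\}$. Given a probability vector $w$ and a nonnegative vector $\varphi$, put
\begin{equation*}
  W(y|x)=w_{x(y)},\qquad\Phi(x,y)=\varphi_{x(y)}.
\end{equation*}
We assume that $\varphi_t>0$ whenever $w_t>0$. We number the ranks so that $\varphi_1\le\cdots\le\varphi_q$, with $w_t\ge w_{t+1}$ whenever $\varphi_t=\varphi_{t+1}$.
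\end{dfn}

The numbering entails no loss of generality. The rank $T=X(Y)$ of the received letter has law $w$ whatever the input, and the Shannon capacity is $\log q-H(w)$.

\begin{thm}[Capacity Formula]\label{thm:capacity}
For every channel and metric as in Definition~\ref{dfn:perm},
\begin{equation}\label{eq:capacity}
  C_\Phi(W)=\Delta(w)=H(\hat w)-H(w).
\end{equation}
Rates below $\Delta(w)$ are achievable even if ties count as errors. At rates above $\Delta(w)$, the error probability tends to one.
\end{thm}

\begin{IEEEproof}
By Lemma~\ref{lem:prop} Part~3), the channel $V(y|x)=\hat w_{x(y)}$ is greedy. For every $x$ we have $D(W(\cdot|x)\|V(\cdot|x))=D(w\|\hat w)=\Delta(w)$. Theorem~\ref{thm:upper} gives the converse.

For achievability we may assume $w\notin\set D$, since otherwise $\Delta(w)=0$. We may also assume that $\varphi$ is positive. Indeed, replace its zero entries by one positive value smaller than all the other entries. Almost surely this leaves the metric of the transmitted codeword unchanged, and it can only raise the metrics of the competitors. A code that works for the new metric, with ties counted as errors, thus works for the old one.

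To deal with zeros of $w$, we design the code for the vector $\tilde w_t=(1-\delta)w_t+\delta/q$, where $0<\delta<1$. Apply Lemma~\ref{lem:pool} to $\tilde w$ and $d_t=\log\varphi_t$. There are finitely many chains of partitions, so one chain $\set P_0,\ldots,\set P_L$ occurs for arbitrarily small $\delta$. We consider only these $\delta$. Let $w^j$ and $\tilde w^j$ be the averages of $w$ and $\tilde w$ over the blocks of $\set P_j$. Since $\tilde w^j_t=(1-\delta)w^j_t+\delta/q$, we have $w^L=w$, $w^0\in\set D$ and $w^j\ne w^{j-1}$.

Fix a bijection $x_0$. Let $X$ be uniform over the bijections that send each $y$ into the same block of $\set P_0$ as $x_0$ does. Let $U_j$ record, for every $y$, the block of $\set P_j$ that contains $X(y)$. Then $U_0$ is constant, $U_L=X$, and $U_{j-1}$ is a function of $U_j$. Define
\begin{equation*}
  \pi_j(y|U_j)=\tilde w^j_{X(y)}.
\end{equation*}
Given $U_{j-1}$, the rank $X(y)$ is uniform on its block of $\set P_{j-1}$, which proves \eqref{eq:mart}. The block of $\set P_0$ containing $X(y)$ depends on $y$ only, so Part~3) of Lemma~\ref{lem:pool} proves \eqref{eq:factor}. Both conditions carry over to $n$ independent copies.

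Over the true channel $W$, the logarithm of $\pi_j(Y|U_j)/\pi_{j-1}(Y|U_{j-1})$ is bounded and has mean
\begin{equation*}
  \rho_j=\sum_tw_t\log\frac{\tilde w^j_t}{\tilde w^{j-1}_t}.
\end{equation*}
As $\delta\downarrow0$, we have $\rho_j\to D(w^j\|w^{j-1})>0$ and
\begin{equation}\label{eq:sumrate}
  \sum_{j=1}^L\rho_j\to D(w\|w^0)\ge\Delta(w).
\end{equation}
Fix $\delta$ so small that all $\rho_j$ are positive. Take $0<\gamma<\min_j\rho_j$ and $m_j=\lceil e^{n(\rho_j-\gamma)}\rceil$. The $(i,j)$ term of \eqref{eq:achiev} is at most
\begin{equation*}
  \E\Bigl[\min\bigl\{1,\,2^Le^{n(\rho_i+\cdots+\rho_j-\gamma)-S_n}\bigr\}\Bigr],
\end{equation*}
where $S_n$ is a sum of $n$ independent, identically distributed variables of mean $\rho_i+\cdots+\rho_j$. It tends to zero by the law of large numbers. The rate $\sum_j\rho_j-L\gamma$ is thus achievable. Letting $\gamma$ and then $\delta$ tend to zero and using \eqref{eq:sumrate} finishes the proof.
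\end{IEEEproof}

\emph{Remark:} By \eqref{eq:capacity}, the mismatch capacity vanishes exactly when $w$ is nonincreasing. It equals the Shannon capacity exactly when $\hat w$ is uniform, that is, when
\begin{equation}\label{eq:noloss}
  w_1+\cdots+w_t\le t/q\quad\textnormal{for all }t.
\end{equation}
At finite block-length, the ranks are independent of the inputs under both $W$ and $V$, so Theorem~\ref{thm:converse} gives
\begin{equation*}
  \log m\le D_0^\epsilon\bigl(w^{\times n}\,\|\,\hat w^{\times n}\bigr).
\end{equation*}

For the unsmoothed decoder of \cite{wcr}, the formula takes a water-filling form.

\begin{cor}[Zero-Undetected-Error Capacity]\label{cor:zue}
Let $W$ be permutation-symmetric, and suppose that $w$ has $z\ge1$ zero entries. Let $\theta>0$ be the solution of $\sum_t[w_t-\theta]^+=z\theta$. Then
\begin{equation*}
  C_{0\textnormal{-u}}(W)=\sum_{t:\,w_t>\theta}w_t\log\frac{w_t}{\theta}.
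\end{equation*}
\end{cor}

\begin{IEEEproof}
With $\varphi$ the indicator of $w>0$, the vector $w$ consists of $z$ zeros followed by its positive entries in nonincreasing order. Its concave majorant is obtained by averaging the zeros together with the entries that exceed $\theta$. Hence $\hat w_t=\theta$ on those ranks and $\hat w_t=w_t$ on the others. Now apply Theorem~\ref{thm:capacity}.
\end{IEEEproof}

The same tools determine how fast the success probability decays above capacity. The answer has the form found by Dueck and K\"orner \cite{dk} for matched decoding. For a probability vector $u$, let $u'$ be obtained by sorting $u$ into nonincreasing order within each set of ranks of equal metric, and write $\Delta_\varphi(u)=\Delta(u')$.

\begin{thm}[Strong Converse Exponent]\label{thm:exponent}
For a channel and metric as in Definition~\ref{dfn:perm} and $R\ge0$, let $P_{\mathrm c}(n)$ be the largest success probability of a block-length-$n$ code with $m=\lceil e^{nR}\rceil$ messages, ties going to the smallest index. Then
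\begin{equation*}
  \lim_{n\to\infty}\frac{-\log P_{\mathrm c}(n)}{n}=\min_u\Bigl\{D(u\|w)+[R-\Delta_\varphi(u)]^+\Bigr\}.
\end{equation*}
\end{thm}

\begin{IEEEproof}
For the converse, split the success event according to the type $u$ of the received ranks $T_1,\ldots,T_n$. Only types with $D(u\|w)<\infty$ occur. Let $v$ be the vector $\widehat{u'}$ with the sorting undone, so that $D(u\|v)=\Delta_\varphi(u)$. The channel $v_{x(y)}$ is greedy by Lemma~\ref{lem:prop} Part~3).

On rank sequences of type $u$, the ratio of $w^{\times n}$ to $v^{\times n}$ equals $e^{n(\Delta_\varphi(u)-D(u\|w))}$. By Lemma~\ref{lem:guess}, this type contributes at most $e^{-n(D(u\|w)+R-\Delta_\varphi(u))}$ to the success probability. Its contribution is also at most its total probability, which is at most $e^{-nD(u\|w)}$. Summing over the polynomially many types gives the converse.

For achievability, fix $u$ with $D(u\|w)<\infty$ and $\gamma>0$. Let $R'=\min\{R,[\Delta_\varphi(u)-\gamma]^+\}$. By Theorem~\ref{thm:capacity}, there are codes with $m'=\lceil e^{nR'}\rceil$ messages whose error probability vanishes when the ranks have law $u$. (If $R'=0$, there is a single message.) Under that law, with probability tending to one, decoding is correct and
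\begin{equation*}
  w^{\times n}(T^n)\ge e^{-n(D(u\|w)+\gamma)}\,u^{\times n}(T^n).
\end{equation*}
For large $n$, these codes thus succeed over $W$ with probability at least $\frac12e^{-n(D(u\|w)+\gamma)}$.

Append $m-m'$ copies of the first codeword. This changes no decision and multiplies the success probability by $m'/m\ge\frac12e^{-n(R-R')}$. Since $R-R'\le[R-\Delta_\varphi(u)]^++\gamma$, letting $\gamma\downarrow0$ completes the proof.
\end{IEEEproof}

\section{Comparison with Existing Bounds for Ternary Outputs}\label{sec:compare}

We begin with upper bounds. Take $q=3$, $w=(0,1-p,p)$ with $0<p\le\frac12$, and $\varphi=(0,1,1)$. The six inputs are the ordered pairs of distinct letters, and the second letter of the pair is received with probability $p$. With $h$ the binary entropy function, Corollary~\ref{cor:zue} gives
\begin{equation}\label{eq:six}
  C_{0\textnormal{-u}}(W)=\begin{cases}(1-p)\log2,&p\le\frac13,\\ \log3-h(p),&p\ge\frac13.\end{cases}
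\end{equation}
For $p<\frac13$, this is strictly below the Shannon capacity $\log3-h(p)$.

The genie bound \cite[Theorem~1]{sbgenie}, which improves on \cite{kg,sbmulti}, does not detect this loss. It is the maximum over $P_X$ of the minimum of $I(X;Z)$ over a class of auxiliary outputs $Z$. For the present metric, choosing the variable $U$ in \cite[(9)]{sbgenie} constant shows that every admissible $Z$ has the following property: given $Z=z$, each possible input can produce each possible output.

Let $X$ be uniform, so that $P_{X|Y}\le\frac12$. Given $Z=z$, either $Y$ is constant or $X$ takes at most two values. In both cases
\begin{equation*}
  H(X|Z=z)\le\E\bigl[-\log P_{X|Y}(X|Y)\,\big|\,Z=z\bigr],
\end{equation*}
in the first by Gibbs' inequality and in the second because the right side is at least $\log2$. Averaging over $z$ gives $I(X;Z)\ge I(X;Y)$. The genie bound is therefore no smaller than the Shannon capacity.

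Keeping only three of the inputs gives the \emph{cyclic triangle channel}, which maps $x$ to $x+1$ modulo $3$ with probability $p$ and to $x$ otherwise. The bound reported for it in \cite[Section~VI]{bls} is $C_{0\textnormal{-u}}\le\log2$. Since removing inputs cannot raise the capacity, \eqref{eq:six} is an upper bound for this channel too. For $0<p<\frac13$ it is strictly below both $\log 2$ and the Shannon capacity; see Table~\ref{tab:bounds}. We do not determine the exact capacity of the cyclic triangle channel.

\begin{table}[h]
\centering
\caption{Upper bounds on $C_{0\textnormal{-u}}$ in bits. The last row is exact for the six-input channel.}\label{tab:bounds}
\begin{tabular}{l|cccc}
$p$ & $0.05$ & $0.1$ & $0.2$ & $0.3$\\ \hline
Shannon capacity & $1.299$ & $1.116$ & $0.863$ & $0.704$\\
\cite{bls}, triangle only & $1$ & $1$ & $1$ & $1$\\
Theorem~\ref{thm:upper} & $0.950$ & $0.900$ & $0.800$ & $0.700$
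\end{tabular}
\end{table}

We finally consider lower bounds. Take $w=(0.05,0.55,0.40)$ and any $0<\varphi_1<\varphi_2<\varphi_3$. The metric favors a letter that is not the most likely one. Nevertheless \eqref{eq:noloss} holds, so the Shannon capacity is achievable, and two layers suffice.

The LM rate falls short of it for every input distribution $P_X$. Recall that this rate is the least mutual information among the joint laws that have the same marginals as $P_XW$ and no smaller mean of $\log\Phi$ \cite{cn}. If it equaled the Shannon capacity, the output would be uniform and $P_XW$ would be a minimizer. The optimality conditions would then give some $s\ge0$ for which $\psi_t=\log w_t-s\log\varphi_t$ satisfies $\psi_{x(y)}=\mu(x)+\nu(y)$ on the support of $P_X$. Summing over $y$ shows that $\mu$ is constant there.

Because $\psi_2>\psi_3$, some value of $\psi$ is taken at exactly one rank $t$. One output letter would thus have rank $t$ under every input used. Its probability would be $w_t\ne\frac13$, which contradicts uniformity.

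\appendix

We prove Lemma~\ref{lem:pool} by an algorithm that goes from fine partitions to coarse ones. Its state is a partition $\set P$ into intervals and a vector $e$. Let $u$ denote the average of $w$ over the blocks of the current partition. Call a boundary between two adjacent blocks a \emph{violation} if $u$ is strictly larger on its right than on its left. At the start of every round the following will hold:
\begin{enumerate}
\item[(a)] $e$ is nondecreasing and constant on each block;
\item[(b)] $e$ increases strictly across every violation.
\end{enumerate}
Initially $\set P$ consists of singletons and $e=d$. Then (a) and (b) hold by hypothesis, and there is a violation because $w\notin\set D$.

A round proceeds as follows. Let $\lambda$ be the minimum, over the violations, of the jump of $e$ divided by the jump of $\log u$. By (b), $\lambda>0$. Replace $e$ by
\begin{equation*}
  e-\lambda\log u.
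\end{equation*}
The new vector is still constant on blocks. At a boundary that is not a violation, its jump has not decreased. At the violations its jumps remain nonnegative, and at least one of them is now zero. So (a) still holds.

Next, as long as there is a violation across which $e$ does not jump, merge the two blocks concerned and recompute $u$. Each merger preserves (a). When no such violation is left, (b) holds again and the round ends.

Every round makes at least one merger. The first merger of a round joins two blocks on which $u$ had different values, so the round changes $u$. After some number $L$ of rounds, with $1\le L\le q-1$, no violation remains, which means that $u\in\set D$.

Number the rounds backwards from $L$ to $1$. Let $\set P_j$ be the partition at the start of round $j$, let $\lambda_j$ be the value of $\lambda$ in that round, and let $\set P_0$ be the final partition. Parts 1) and 2) of the lemma have just been shown. The final vector $e$ equals $d-\sum_{j=1}^L\lambda_j\log w^j$, and by (a) it is constant on the blocks of $\set P_0$. This proves Part~3).

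\begin{thebibliography}{99}

\bibitem{wcr} L.~Wang, R.~Colbeck, and R.~Renner, ``Simple channel coding bounds,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2009.

\bibitem{cn} I.~Csisz\'ar and P.~Narayan, ``Channel capacity for a given decoding metric,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, 1995.

\bibitem{survey} J.~Scarlett, A.~Guill\'en i F\`abregas, A.~Somekh-Baruch, and A.~Martinez, ``Information-theoretic foundations of mismatched decoding,'' arXiv:2003.11694, 2020.

\bibitem{scarlett26} J.~Scarlett, ``Diagnosing the refuted mismatched decoding converse for binary-input channels,'' arXiv:2609.28109, 2026.

\bibitem{lapidoth} A.~Lapidoth, ``Mismatched decoding and the multiple-access channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.

\bibitem{sb15} A.~Somekh-Baruch, ``On achievable rates and error exponents for channels with mismatched decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.

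\bibitem{smg} J.~Scarlett, A.~Martinez, and A.~Guill\'en i F\`abregas, ``Multiuser random coding techniques for mismatched decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.

\bibitem{kg} E.~Asadi Kangarshahi and A.~Guill\'en i F\`abregas, ``A single-letter upper bound to the mismatch capacity,'' arXiv:2004.01785, 2020.

\bibitem{sbmulti} A.~Somekh-Baruch, ``A single-letter upper bound on the mismatch capacity via multicast transmission,'' arXiv:2007.14322, 2020.

\bibitem{sbgenie} A.~Somekh-Baruch, ``Upper bounds on the mismatched reliability function and capacity using a genie receiver,'' arXiv:2203.08524, 2022.

\bibitem{bls} C.~Bunte, A.~Lapidoth, and A.~Samorodnitsky, ``The zero-undetected-error capacity approaches the Sperner capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014; arXiv:1309.4930.

\bibitem{ppv} Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.

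\bibitem{haemers} W.~Haemers, ``On some problems of Lov\'asz concerning the Shannon capacity of a graph,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.

\bibitem{calderbank} A.~R. Calderbank, P.~Frankl, R.~L. Graham, W.-C.~W. Li, and L.~A. Shepp, ``The Sperner capacity of linear and nonlinear codes for the cyclic triangle,'' \emph{J. Algebraic Combin.}, vol.~2, 1993.

\bibitem{blokhuis} A.~Blokhuis, ``On the Sperner capacity of the cyclic triangle,'' \emph{J. Algebraic Combin.}, vol.~2, 1993.

\bibitem{ayer} M.~Ayer, H.~D. Brunk, G.~M. Ewing, W.~T. Reid, and E.~Silverman, ``An empirical distribution function for sampling with incomplete information,'' \emph{Ann. Math. Statist.}, vol.~26, 1955.

\bibitem{grenander} U.~Grenander, ``On the theory of mortality measurement, Part II,'' \emph{Skand. Aktuarietidskr.}, vol.~39, 1956.

\bibitem{dk} G.~Dueck and J.~K\"orner, ``Reliability function of a discrete memoryless channel at rates above capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.

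\end{thebibliography}

\end{document}
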